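# A SHORT PROOF OF THE MEMORIZATION CAPACITY OF TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kim, Kim and Mozafari showed that a Transformer with $\tilde O(d+n+\sqrt{nN})$ parameters can memorize $N$ labeled sequences of $n$ separated tokens in dimension $d$. Their proof, and the later one of Kajitsuka and Sato, retrieve labels by decoding a string of keys and a string of labels in parallel. We give a self-contained proof built on one simpler operation: rounding a number up to a prescribed set of integers. The network projects each token, rounds, averages once, and rounds again. The label is the error of the second rounding. We recover the full theorem, with and without permutation equivariance, including its bounds on width, depth and bit complexity. The construction has width 5, two ReLUs per block, and only integer weights.

## 1 INTRODUCTION

Transformers (Vaswani et al., 2017) are the dominant models for sequence data, and a basic measure of their expressive power is the size they need to fit a finite dataset exactly. Kim et al. (2023) bounded this size. For $N$ sequences of length $n$, constant width and depth $\tilde O(n+\sqrt{nN})$ suffice, with $\tilde O(\sqrt{nN})$ bits per weight.

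Their argument is long. It sorts the tokens by repeatedly taking an approximate maximum with softmax attention, and then adapts the memorization network of Vardi et al. (2022) to skip connections. Kajitsuka & Sato (2025) replaced the sorting by a single average, but they need the network of Vardi et al. on both sides of that average. How much of this machinery does the theorem require?

In this paper, we show that two elementary facts are enough. The first is a union bound: a random integer linear form separates a given finite set. The second is that rounding up to a prescribed set of $M$ integers takes $\tilde O(\sqrt M)$ instructions of the form "if an affine inequality holds, add a constant vector". Each instruction is exactly one feedforward subblock, skip connection included.

The key point is that we choose the rounding targets. The first time, we place them at random just above the projected tokens, so that one sum identifies both a token and its context. The second time, we place each target above its input at a distance equal to the desired label.

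Our contributions are as follows:

- We prove the main theorem of Kim et al. (2023) at full strength without using any external result.
- The proof needs no sorting, softmax approximation, truncation of real weights, triangle functions, equality tests or label strings. All computations are exact and all constants are explicit.
- The same two facts give the theorem of Kim et al. on sequence classification.

### 1.1 Related works

**Memorization capacity.** Park et al. (2021) memorized separated points with sublinearly many parameters, starting from a projection onto a line. Vardi et al. (2022) reached the square-root rate. They split the line into intervals, load long integers attached to the relevant interval, and decode them by bit extraction, a technique of Bartlett et al. (1998). We keep the projection and this two-level scheme. Storing the gaps between consecutive positions appears in the encoding of sparse vectors by Siegel (2023). That paper and Yang & Yang (2026) already obtain ReLU networks whose depth is the square root of the number of stored bits, which is the balance we use. Our simplification is to reduce everything to rounding, which needs one string and a decoder with three kinds of instruction.

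**Transformer expressivity.** Yun et al. (2020) introduced contextual mappings, which give each token an id that also determines its context. Kajitsuka & Sato (2024) showed that one softmax layer can compute such a mapping, without bounding the bit complexity. The closest work to ours is Kajitsuka & Sato (2025). The outline "tokenwise network, uniform attention, tokenwise network" is theirs, as are the use of a linear form to separate count vectors and the removal of the additive $n$ from the depth. Summing token features goes back to Zaheer et al. (2017). Giving a token's own feature a special coefficient in the sum is an integer version of a device of Xu et al. (2019).

## 2 PRELIMINARIES

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$ and take logarithms in base 2. The $k$-th column of a matrix $\boldsymbol X$ is $\boldsymbol X[:,k]$, the standard unit vectors are $\boldsymbol e_i$, and $\|\cdot\|$ is the Euclidean norm. The ReLU is $\sigma_R$ and the columnwise softmax is $\sigma_S$. An asterisk marks a coordinate whose value is never used again.

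### 2.2 Transformer architecture

We use the model of Kim et al. (2023) with one attention head of size one, as their theorem does. A Transformer $\mathcal N:\mathbb R^{d\times n}\to\mathbb R^{1\times n}$ consists of a tokenwise linear map $\mathbb R^d\to\mathbb R^m$, a sequence of blocks, and a tokenwise linear map $\mathbb R^m\to\mathbb R$. Each block first applies a self-attention subblock

$$\boldsymbol Z\mapsto \boldsymbol Z+\boldsymbol W^{(O)}\boldsymbol W^{(V)}\boldsymbol Z\,\sigma_S\big[(\boldsymbol W^{(K)}\boldsymbol Z)^T(\boldsymbol W^{(Q)}\boldsymbol Z)\big],$$

where $\boldsymbol W^{(O)}\in\mathbb R^{m\times1}$ and $\boldsymbol W^{(V)},\boldsymbol W^{(K)},\boldsymbol W^{(Q)}\in\mathbb R^{1\times m}$. It then applies to every column a feedforward subblock with $q$ hidden units,

$$\boldsymbol z\mapsto \boldsymbol z+\boldsymbol W^{(2)}\sigma_R(\boldsymbol W^{(1)}\boldsymbol z+\boldsymbol b^{(1)})+\boldsymbol b^{(2)}.$$

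A self-attention subblock with zero weights is the identity. The *depth* is the number of blocks, the *width* is $\max\{m,q\}$, and the *bit complexity* is the largest number of bits in any weight, biases included.

## 3 MEMORIZATION CAPACITY OF TRANSFORMERS

### 3.1 Problem setting

The data are $N$ pairs $(\boldsymbol X^{(i)},\boldsymbol Y^{(i)})\in\mathbb R^{d\times n}\times[C]^{1\times n}$. The columns of the inputs are called *tokens*. The *context* $\mathcal V^{(i)}$ is the set of tokens of $\boldsymbol X^{(i)}$, and the *vocabulary* is $\mathcal V=\bigcup_i\mathcal V^{(i)}$.

**Definition 3.1.** The inputs are *tokenwise $(r,\delta)$-separated* if every element of $\mathcal V$ has norm at most $r$ and distinct elements are at distance at least $\delta$.

**Definition 3.2.** The data are *consistently labeled* if, within each sequence, equal tokens have equal labels.

### 3.2 Main results

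**Theorem 3.1** (Kim et al., 2023, Theorem 3.1)**.** *Let $r\ge1$ and $0<\delta\le1$, and put $R=8000r^2\delta^{-2}dn^5N^6$. Assume that the inputs are distinct and tokenwise $(r,\delta)$-separated.*

1. *If the contexts are distinct and the data are consistently labeled, then some Transformer satisfies $\mathcal N(\boldsymbol X^{(i)}\boldsymbol P)=\boldsymbol Y^{(i)}\boldsymbol P$ for all $i\in[N]$ and all $n\times n$ permutation matrices $\boldsymbol P$.*
2. *Without these two conditions, some Transformer and some positional encoding $\boldsymbol E\in\mathbb R^{d\times n}$ satisfy $\mathcal N(\boldsymbol X^{(i)}+\boldsymbol E)=\boldsymbol Y^{(i)}$ for all $i\in[N]$.*

*In each case one can take $m=8$, $q=16$, depth*

$$O\Big(n+\sqrt{nN\log(nN)}+\sqrt{\tfrac{nN}{\log(nN)}}\,\max\{\log C,\log R\}\Big)$$

*and bit complexity*

$$O\Big(\log d+\sqrt{\tfrac{nN}{\log(nN)}}\,\max\{\log C,\log R\}\Big).$$

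We outline the proof in Section 3.3. The details are in Appendix A, and the two lemmas it rests on are proved in Appendix C.

**Remark 3.2. *Explicit bounds.*** Put

$$M=nN,\qquad \lambda=\lceil\log(CR)\rceil,\qquad T=\lambda+\sqrt{M\lambda}.$$

For part 1 we construct a network with $m=5$, $q=2$, depth at most $6T$, and integer weights of magnitude at most $2^T$. Only one self-attention subblock is nonzero. For part 2 the same holds with $2T$ in place of $T$. Appendix A.5 checks that these bounds imply the stated ones.

### 3.3 Proof sketch

The construction has three stages.

- **Stage 1. Tokenwise projection.** A random integer linear form sends the tokens to real numbers $x(\boldsymbol v)$ that are at least $M^2+1$ apart.
- **Stage 2. Contextual mapping.** We round $x(\boldsymbol v)$ up to a token id $\varphi(\boldsymbol v)$, chosen at random among the next $M^2$ integers. Uniform attention and its skip connection then produce
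$$a=\varphi(\boldsymbol v)+2\sum_{l=1}^n\varphi(\boldsymbol X[:,l]).$$
As a linear form in $\varphi$, this has exactly one odd coefficient, which identifies the token. Its support identifies the context. So for a suitable $\varphi$, the integer $a$ determines the label $y$.
- **Stage 3. Label readout.** We round $(C+1)a$ up to $(C+1)a+y$ and output the difference.

Both random choices come from Lemma C.1, and both roundings from Lemma C.2. To round $x$, the network loads a nearby target below $x$, together with an integer $w$ whose digits are the gaps between the following targets. It adds these gaps one at a time. Once the total reaches $x$, it makes $w$ negative, after which no further digit can be read.

## 4 MEMORIZATION CAPACITY IN OTHER TASKS

In sequence classification, all tokens of a sequence share one label. The network can then be smaller.

**Theorem 4.1.** *In the setting of Theorem 3.1, suppose that each row $\boldsymbol Y^{(i)}$ is constant. Then the bounds of Remark 3.2 hold with $m=6$ and with $T$ replaced by $\lambda+\sqrt{N\lambda}$.*

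This recovers Theorem 4.1 of Kim et al. (2023). A depth of $\tilde O(\sqrt N)$ for one label per sequence was obtained earlier by Kajitsuka & Sato (2025). The proof is in Appendix B and is not needed for Theorem 3.1.

## 5 CONCLUSIONS

The memorization theorem for Transformers follows from one union bound and one rounding program, each used twice. Attention contributes a single sum. Apart from the initial projection, all information about the dataset is stored in the positions of the rounding targets.

## A PROOF OF THEOREM 3.1

The three stages assume the hypotheses of part 1. Let $M,\lambda,T$ be as in Remark 3.2, and put $H=5M^4dr/\delta$. Since $R\ge1600MH$,

$$2^{\lambda-1}\ge800\,CMH.\tag{1}$$

Every rounding input and target below has magnitude at most $7CMH$. By (1), it lies well inside the range allowed in Lemma C.2, and in particular above $p_0+1$. We denote the five coordinates of a column by $z_1,\dots,z_5$.

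### A.1 Stage 1: Tokenwise projection

**Lemma A.1.** *There is a linear form $x:\mathbb R^d\to\mathbb R$, with integer coefficients of magnitude at most $H$, such that $|x(\boldsymbol v)|\le H-M^2$ on $\mathcal V$ and $|x(\boldsymbol v)-x(\boldsymbol v')|\ge M^2+1$ for distinct $\boldsymbol v,\boldsymbol v'\in\mathcal V$.*

*Proof.* Let $\kappa=\lceil\sqrt d/\delta\rceil\le2\sqrt d/\delta$. The set $\kappa\mathcal V$ has at most $M$ points, and any two differ by at least 1 in some coordinate. Take $\boldsymbol u\in[M^2]^d$ from Lemma C.1 for this set, and define

$$x(\boldsymbol v)=(M^2+1)\,\kappa\,\boldsymbol u^T\boldsymbol v.$$

This gives the separation. The coefficients are at most $4M^4\sqrt d/\delta\le H$, so Cauchy–Schwarz gives $|x(\boldsymbol v)|\le4M^4dr/\delta\le H-M^2$. $\square$

The input embedding is $\boldsymbol v\mapsto(x(\boldsymbol v),0,0,0,0)$.

### A.2 Stage 2: Contextual mapping

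**Lemma A.2.** *At most $3T$ feedforward subblocks followed by one self-attention subblock turn column $k$ of the embedded input $\boldsymbol X^{(i)}$ into $(*,*,a_{i,k},0,0)$. Here the $a_{i,k}$ are integers of magnitude at most $3MH$, and positions with equal $a_{i,k}$ have equal labels.*

*Proof.* For $i\in[N]$ and $k\in[n]$, define a vector indexed by the vocabulary:

$$\boldsymbol s_{i,k}=\boldsymbol e_{\boldsymbol X^{(i)}[:,k]}+2\sum_{l=1}^n\boldsymbol e_{\boldsymbol X^{(i)}[:,l]}\in\mathbb Z^{\mathcal V}.$$

Its support is $\mathcal V^{(i)}$, which determines $i$. Its only odd coordinate is at the token $\boldsymbol X^{(i)}[:,k]$. By consistency, $\boldsymbol s_{i,k}$ therefore determines the label $\boldsymbol Y^{(i)}[1,k]$.

Apply Lemma C.1 to the set of these integer vectors, with the ranges

$$I_{\boldsymbol v}=\mathbb Z\cap[x(\boldsymbol v),\,x(\boldsymbol v)+M^2).$$

We obtain token ids $\varphi(\boldsymbol v)\in I_{\boldsymbol v}$ such that the integer

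$$a_{i,k}=\varphi^T\boldsymbol s_{i,k}=\varphi(\boldsymbol X^{(i)}[:,k])+2\sum_{l=1}^n\varphi(\boldsymbol X^{(i)}[:,l])$$

determines $\boldsymbol s_{i,k}$, and hence the label. Since $|\varphi(\boldsymbol v)|\le H$, we have $|a_{i,k}|\le(2n+1)H\le3MH$.

To compute $a_{i,k}$, list the vocabulary as $\boldsymbol v_1,\boldsymbol v_2,\dots$ in increasing order of $x$. By Lemma A.1,

$$\varphi(\boldsymbol v_{j-1})+1\le x(\boldsymbol v_j)\le\varphi(\boldsymbol v_j),$$

where the left inequality is for $j\ge2$. So Lemma C.2, with targets $p_j=\varphi(\boldsymbol v_j)$ and coordinates $(z_1,z_2,z_3)$, writes each token's id into $z_3$.

Now take $\boldsymbol W^{(K)}=\boldsymbol W^{(Q)}=\boldsymbol 0$, $\boldsymbol W^{(V)}=\boldsymbol e_3^T$ and $\boldsymbol W^{(O)}=2n\boldsymbol e_3$. Every softmax entry equals $1/n$, so this subblock adds twice the sum of the token ids to $z_3$. The result is $a_{i,k}$. $\square$

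### A.3 Stage 3: Label readout

**Lemma A.3.** *At most $3T$ feedforward subblocks followed by a linear map send $(*,*,a_{i,k},0,0)$ to $\boldsymbol Y^{(i)}[1,k]$ for all $i,k$.*

*Proof.* Let $a_1<\dots<a_J$ be the distinct values of $a_{i,k}$, so $J\le M$. Let $y_j\in[C]$ be the label belonging to $a_j$, and put

$$p_j=(C+1)a_j+y_j.$$

Then $p_{j-1}+1\le(C+1)a_j\le p_j$, and both $(C+1)a_j$ and $p_j$ have magnitude at most $7CMH$. Apply Lemma C.2 to the triple $((C+1)z_3,z_4,z_5)$. The network of that lemma only reads its first coordinate, so this amounts to multiplying the weights that read $z_3$ by $C+1$. When $z_3=a_j$, it ends with $z_5=p_j$. The output map $z_5-(C+1)z_3$ returns $y_j$. $\square$

### A.4 Positional encoding

For part 2, set $\boldsymbol E[:,k]=3\lceil r\rceil k\,\boldsymbol e_1$ and consider the sequences $\boldsymbol X^{(i)}+\boldsymbol E$. Their tokens have norm at most $7nr$. Two tokens at different positions are at least $3r-2r\ge\delta$ apart, and two at the same position keep their original difference. So the shifted sequences are tokenwise $(7nr,\delta)$-separated.

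No shifted sequence repeats a token, so the labels are consistent. If $\boldsymbol X^{(i)}$ and $\boldsymbol X^{(j)}$ differ at position $k$, then the $k$-th token of $\boldsymbol X^{(i)}+\boldsymbol E$ occurs nowhere in $\boldsymbol X^{(j)}+\boldsymbol E$. So the contexts are distinct, and part 1 applies to the shifted data. Replacing $r$ by $7nr$ multiplies $R$ by $49n^2\le R$, which at most doubles $\lambda$ and $T$.

### A.5 Proof of Theorem 3.1

Compose the three stages, placing the attention subblock of Stage 2 in the first block of Stage 3 and setting all other attention weights to zero. Then $\mathcal N(\boldsymbol X^{(i)})=\boldsymbol Y^{(i)}$. The columns interact only through one sum, so also $\mathcal N(\boldsymbol X^{(i)}\boldsymbol P)=\boldsymbol Y^{(i)}\boldsymbol P$ for every permutation matrix $\boldsymbol P$.

The network has $m=5$, $q=2$ and depth at most $6T$. Every weight not covered by Lemma C.2 is an integer of magnitude at most $\max\{H,2n,C+1\}$, which is at most $2^T$ by (1). Together with Appendix A.4, this proves the claims of Remark 3.2.

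It remains to compare with the stated bounds, which presuppose $M\ge2$. We have $\log M\le\min\{M,\lambda\}$ and $\lambda\le3\max\{\log C,\log R\}$. Hence

$$T=\lambda+\lambda\sqrt{\frac M\lambda}\le2\lambda\sqrt{\frac M{\log M}}\le6\sqrt{\frac{nN}{\log(nN)}}\,\max\{\log C,\log R\}.$$

The depth and the bit complexity are both $O(T)$, so both bounds follow. Padding with zero weights gives $m=8$ and $q=16$. $\square$

## B PROOF OF THEOREM 4.1

By Appendix A.4, we may assume that the contexts are distinct. We modify the construction so that each rounding has at most $N$ targets. The reduction adapts the observation of Kajitsuka & Sato (2025) that the counts of $N$ tokens suffice to tell $N$ multisets apart.

Keep Stage 1 and order the vocabulary by $x$. For a cut between two consecutive tokens, count the positions of each sequence that hold a token below the cut. Any two sequences have different counts at some cut. Choose cuts one at a time, each separating two sequences not yet separated. Each choice increases the number of classes of sequences, so at most $N-1$ cuts suffice.

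These cuts divide the vocabulary into $D\le N$ consecutive groups. Let $\boldsymbol s_i\in\mathbb Z^D$ count the positions of sequence $i$ in each group. The vectors $\boldsymbol s_i$ are distinct.

Give each group the range $I_{\boldsymbol v}$ of its last token. Lemma C.1 provides $\boldsymbol p=(p_1,\dots,p_D)$ in these ranges such that the integers $\boldsymbol p^T\boldsymbol s_i$ are distinct. They have magnitude at most $nH$. Every token $\boldsymbol v$ in group $j$ satisfies $p_{j-1}+1\le x(\boldsymbol v)\le p_j$. So Lemma C.2, with $N$ in place of $M$, writes $p_j$ into $z_3$.

The attention subblock of Stage 2, now with $\boldsymbol W^{(O)}=n\boldsymbol e_6$, writes $\boldsymbol p^T\boldsymbol s_i$ into a sixth coordinate that is initially zero. Run Stage 3 with $z_6$ in place of $z_3$. It has only $N$ targets, and the bounds follow as in Appendix A.5. $\square$

## C TECHNICAL LEMMAS

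The first lemma is the linear case of the argument of Schwartz (1980) and Zippel (1979), with a margin.

**Lemma C.1** (Separation)**.** *Let $\mathcal S\subset\mathbb R^D$ have at most $M$ points, any two of which differ by at least 1 in some coordinate. Let each of $I_1,\dots,I_D$ consist of $M^2$ consecutive integers. Then some $\boldsymbol u\in I_1\times\dots\times I_D$ satisfies $|\boldsymbol u^T(\boldsymbol s-\boldsymbol s')|\ge1$ for all distinct $\boldsymbol s,\boldsymbol s'\in\mathcal S$.*

*Proof.* Choose $\boldsymbol u$ uniformly at random. Given a pair, pick $t$ with $|s_t-s'_t|\ge1$ and fix all coordinates of $\boldsymbol u$ except $u_t$. At most two values of $u_t$ put $\boldsymbol u^T(\boldsymbol s-\boldsymbol s')$ in $(-1,1)$. So the probability that some pair fails is at most $\binom M2\cdot2/M^2<1$. $\square$

**Lemma C.2** (Rounding)**.** *Let $M,\lambda\in\mathbb N$ and $T=\lambda+\sqrt{M\lambda}$. Let*

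$$-2^{\lambda-1}=p_0<p_1<\dots<p_J<2^{\lambda-1}$$

*be integers, with $J\le M$. There is a composition of at most $3T$ feedforward subblocks on $\mathbb R^3$, with $q=2$ and integer weights of magnitude at most $2^T$, that maps*

$$(x,0,0)\mapsto(x,*,p_j)\qquad\text{for all }j\in[J]\text{ and all real }x\in[p_{j-1}+1,\;p_j].$$

*The subblocks never write to the first coordinate, and read it only with weights $0,\pm1$.*

*Proof.* **Instructions.** For an affine function $f$ and a vector $\boldsymbol c$, the map

$$\boldsymbol z\mapsto\boldsymbol z+\boldsymbol c\,\big(\sigma_R(f(\boldsymbol z)+1)-\sigma_R(f(\boldsymbol z))\big)$$

is a feedforward subblock with $q=2$. It executes the instruction "if $f(\boldsymbol z)\ge0$, add $\boldsymbol c$" exactly, provided the test either holds or fails by at least 1.

**The program.** Let $B=\lceil\sqrt{M/\lambda}\rceil$, $A=\lceil M/B\rceil$ and $Q=2^\lambda$, and set $p_i=p_J$ for $i>J$. Each gap $p_i-p_{i-1}$ is a digit in base $Q$. For $0\le g<A$, pack $B$ consecutive gaps into

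$$W_g=\sum_{t=1}^B(p_{gB+t}-p_{gB+t-1})\,Q^{B-t}<Q^B.$$

Put $\boldsymbol c_g=(W_g,p_{gB})$ and $\boldsymbol c_{-1}=(0,0)$. Call the coordinates $(x,w,y)$. Every instruction below adds to the pair $(w,y)$.

$$
\begin{array}{ll}
\textbf{for } g=0,\dots,A-1: & \\
\qquad\textbf{if } x\ge p_{gB}+1,\ \text{add } \boldsymbol c_g-\boldsymbol c_{g-1} & \text{(load)}\\
\textbf{for } t=1,\dots,B: & \\
\qquad\textbf{for } b=\lambda-1,\dots,0: & \\
\qquad\qquad\textbf{if } w\ge2^bQ^{B-t},\ \text{add } (-2^bQ^{B-t},\,2^b) & \text{(move)}\\
\qquad\textbf{if } y\ge x,\ \text{add } (-Q^B,\,0) & \text{(stop)}
\end{array}
$$

**Correctness.** Let $p_{j-1}+1\le x\le p_j$, so that

$$p_i\le x-1\ \text{ for } i<j,\qquad p_i\ge x\ \text{ for } i\ge j.\tag{2}$$

By (2), the loads that fire are those with $gB<j$. Let $g$ now be the largest such index, so $1\le j-gB\le B$. The loads telescope to $(w,y)=(W_g,p_{gB})$.

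Until a stop fires, the moves clear the binary digits of $w$ from the most significant one down. In round $t$ they clear the $t$-th base-$Q$ digit and add it to $y$, which leaves $y=p_{gB+t}$. By (2), a stop first fires in round $t=j-gB$, when $y=p_j$. From then on $w$ is negative, so no move fires and $y$ stays equal to $p_j$.

Every test that fails does so by at least 1. For moves, this is because $w$ is an integer. For loads and stops, it follows from (2), since $y$ equals some $p_i$ at every stop test. So the subblocks execute the program exactly.

**Size.** We have $A\le\sqrt{M\lambda}+1\le T$ and $B\lambda\le T$. The program therefore has $A+B(\lambda+1)\le3T$ instructions. All weights are integers of magnitude at most $Q^B\le2^T$, and $x$ appears only in tests, with coefficient $\pm1$. $\square$
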